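# Norm-Free Guarantees for Maximum Entropy Density Estimation from Two Reweighted Fits

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard guarantees for regularized maximum entropy (maxent) density estimation grow with the norm of the competing weight vector and decay as the inverse square root of the sample size. We remove both limitations, in expectation, by running maxent twice on randomly reweighted samples, averaging the two fitted distributions, and smoothing the result.

Consider $n$ arbitrary features on $N$ points and $m$ independent samples from an arbitrary distribution, with $n\le\min\{m,N\}$. The expected log loss of our estimate exceeds the infimum over all Gibbs distributions by at most $62(n/m)\ln(2N/n)$. For $n\ge4$, this is optimal up to a constant factor in the worst case over features. With a single fit, the excess can be of order $1/\sqrt m$. Any non-negative closed convex regularizer may be added, at the cost of its value at the competitor.

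The same method applies to conditional maxent with finitely many labels, including multiclass logistic regression, and attains the optimal worst-case rate when $3\le n\le m$. All the upper bounds follow from a stability theorem for randomly reweighted convex programs whose bound depends only on the dimension.

**Keywords:** maximum entropy, density estimation, bagging, Bayesian bootstrap, stability, logistic regression

## 1. Introduction

Maxent (Jaynes, 1957) estimates a distribution by the one of largest entropy that agrees with the data on the averages of given features. Exact agreement leads to overfitting, so the constraints are usually relaxed. Dudík, Phillips, and Schapire (2007) gave a general theory of such relaxations, which are equivalent to convex regularization of the log loss. For $n$ features in $[0,1]$ and $m$ samples, they showed that $\ell_1$-regularized maxent comes within $O(\|\lambda^\star\|_1\sqrt{(\ln n)/m})$ of the loss of any Gibbs distribution $q_{\lambda^\star}$. Nothing is assumed about the target distribution.

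This guarantee does not say how many samples are needed to compete with the *best* Gibbs distribution. The best weights may be enormous or may exist only in a limit. In species distribution modeling, this can happen when a species occupies a narrow range of conditions. Classical asymptotics suggest an excess loss of order $n/m$, but they presuppose a correct model and a finite optimum. Dudík et al. also leave open the extension of their guarantees to conditional models such as logistic regression.

In this work, we show that a small change to maxent gives an optimal guarantee with no norm in it. We give each sample an independent exponential weight and solve the weighted maxent problem. We do this twice, average the two distributions, and mix in the add-one estimate with weight $n/(2N)$. On a space of $N$ points, with $n\le\min\{m,N\}$, the result $\hat q$ satisfies
$$
\mathrm E[\mathrm L_\pi(\hat q)]\le\inf_{\lambda\in\mathbb R^n}\mathrm L_\pi(q_\lambda)+\frac{62\,n}{m}\ln\frac{2N}{n}
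$$
for all features, default distributions and targets $\pi$, where $\mathrm L_\pi$ is the log loss (Theorem 6). A lower bound of the same order holds for every estimator when $n\ge4$ (Theorem 9). The second fit cannot be omitted (Theorem 11).

The analysis uses little beyond convexity. We prove that in any strongly convex program in $n$ variables with exponentially weighted terms, the total influence of the terms on the *law* of the minimizer is at most $4n$, measured in squared Hellinger distance (Theorem 3). No Lipschitz, smoothness or curvature constant enters. As a result, the method covers bounded conditional densities that are log-concave in their parameter (Theorem 7). For conditional maxent with $Y$ labels and $3\le n\le m$, it attains the optimal worst-case rate $(n/m)\ln(Ym/n)$ (Corollary 8 and Theorem 10).

Our guarantees hold in expectation, not with high probability. The estimate is a mixture rather than a Gibbs distribution. The bounds are linear in $n$, so norm-based bounds remain the relevant ones when features far outnumber samples.

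### 1.1 Previous Work

Exponential sample weights define the Bayesian bootstrap (Rubin, 1981) and the weighted likelihood bootstrap (Newton and Raftery, 1994). Averaging the resulting predictors is a form of bagging (Breiman, 1996). Fushiki (2005, 2010) studied such predictive distributions through asymptotic expansions in regular models and observed their advantage under misspecification. Finite-sample results on bagging include optimality for realizable classification (Larsen, 2023) and stability of bounded predictions (Soloff, Barber, and Willett, 2024). These do not give fast rates for log loss.

For logistic regression, estimators confined to the model cannot combine a fast rate with a mild dependence on the norm (Hazan, Koren, and Levy, 2014). Bayesian mixtures make the dependence logarithmic (Kakade and Ng, 2004; Foster et al., 2018). Mourtada and Gaïffas (2022) avoid posterior integration by refitting with a virtual sample, and their logistic bound has an additive term quadratic in the norm.

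The closest guarantee is that of Qian, Rakhlin, and Zhivotovskiy (2024). They obtain a norm-free rate of order $(n\ln m)/m$ for binary logistic regression by exponential weights with design-dependent priors. In that special case, our contribution is mainly that two convex fits suffice. Compton et al. (2026) give guarantees without boundedness assumptions for finite dictionaries and their mixtures, a different model from ours.

Several ingredients of our proof have precedents:

- leave-one-out analysis of expected loss (Forster and Warmuth, 2002);
- stability of the output law of a randomized learner (Raginsky et al., 2016);
- the gain from mixing two predictors (Audibert, 2007);
- computing the density of a perturbed minimizer by a change of variables (Chaudhuri, Monteleoni, and Sarwate, 2011).

Theorem 3 can be read as a version, for general convex losses, of the fact that at most $n$ constraints support the optimum of a convex program (Calafiore and Campi, 2005). To our knowledge, this theorem and the resulting guarantees for two fits are new.

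## 2. Preliminaries

Let $\mathcal X$ be a set of $N$ points, $q_0$ a positive default distribution on it, and $\mathbf f:\mathcal X\to\mathbb R^n$ a vector of features. Samples $x_1,\dots,x_m$ are drawn independently from an unknown distribution $\pi$, and $\tilde\pi$ is their empirical distribution. We write $\pi[g]$ for the expectation of $g$ under $\pi$, and $\mathrm D$ for relative entropy. Gibbs distributions and the log loss are
$$
q_\lambda(x)=\frac{q_0(x)e^{\lambda\cdot\mathbf f(x)}}{Z_\lambda},\qquad \mathrm L_\pi(q)=-\pi[\ln q].
$$

A *regularizer* is a closed proper convex function $R:\mathbb R^n\to[0,\infty]$. It is *strongly convex* if $R-\alpha\|\cdot\|_2^2/2$ is convex for some $\alpha>0$.

For a distribution $\sigma$ on $\mathcal X$, generalized maxent minimizes $\mathrm D(p\,\|\,q_0)+R^*(\sigma[\mathbf f]-p[\mathbf f])$ over distributions $p$, where $R^*$ is the convex conjugate of $R$. This problem is feasible because $R^*(0)\le0$. We use the following form of its duality, which follows from Theorem 2 and Equation (11) of Dudík et al. (2007) together with Fenchel's inequality.

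**Theorem 1 (Maxent Duality).** *Generalized maxent has a unique solution $p$, and for every $\lambda$,*
$$
\mathrm D(p\,\|\,q_\lambda)\le \mathrm L_\sigma(q_\lambda)+R(\lambda)-\inf_{\lambda'}\big[\mathrm L_\sigma(q_{\lambda'})+R(\lambda')\big].
$$
*In particular, $q_{\lambda_t}\to p$ along every minimizing sequence of the regularized log loss.*

The squared Hellinger distance between probability measures is
$$
h^2(P,Q)=\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2=2-2\int\sqrt{dP\,dQ}.
$$
We use two of its standard properties (Liese and Vajda, 1987):

- (H1) It does not increase when both measures are replaced by their images under the same map.
- (H2) On $\mathbb R^n$, it is jointly lower semi-continuous under weak convergence.

We also use the theorem of Prékopa (1973): integrating a log-concave function over some of its variables gives a log-concave function of the others. We write $t_+=\max\{t,0\}$.

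## 3. Bagged Generalized Maximum Entropy

We describe the estimator in a notation that also covers conditional models. A model assigns to each example $z$ a likelihood $q_\lambda(z)>0$ such that $-\ln q_\lambda(z)$ is a finite convex function of $\lambda\in\mathbb R^n$. In maxent, $z$ is a point of $\mathcal X$.

> **Input:** examples $z_1,\dots,z_m$, regularizer $R$, number of fits $K\ge2$, smoothing estimate $r$, smoothing weight $\eta\in(0,1)$
>
> For $k=1,\dots,K$:
> - draw fresh independent exponential weights $\gamma_1,\dots,\gamma_m$ of mean one
> - let $p_k=q_\lambda$, where $\lambda$ minimizes $-\frac1m\sum_i\gamma_i\ln q_\lambda(z_i)+R(\lambda)$
>
> **Output:** $\hat q=(1-\eta)\frac1K\sum_kp_k+\eta r$

*Figure 1: Bagged generalized maxent.*

The smoothing estimate $r$ may depend on the examples, but not on their order.

If $R$ is strongly convex, each fit has a unique minimizer. In maxent, we allow every regularizer, including $R=0$. After division by $W=\frac1m\sum_i\gamma_i$, the objective becomes $\mathrm L_\sigma+R/W$, where $\sigma$ is the weighted empirical distribution. We let $p_k$ be the corresponding solution in Theorem 1. Each fit is therefore an ordinary generalized maxent problem.

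## 4. Stability of Reweighted Convex Programs

In this section, we bound the influence of individual terms on a randomly weighted minimizer. We start with exponential variables that are tilted by a Gaussian factor of rank at most $n$.

**Lemma 2.** *Let $A$ be an $n\times k$ matrix and $c\in\mathbb R^n$. Let $\gamma$ have density*
$$
F(\gamma)\propto\exp\Big(-\sum_j\gamma_j-\tfrac12\|A\gamma+c\|_2^2\Big)\quad\text{on }[0,\infty)^k.
$$
*Let $b_j=\mathrm E[\gamma_j]$, and let $s_j$ be the marginal density of $\gamma_j$ at zero. Then $s_jb_j\le1$ for every $j$, and $\sum_js_jb_j\ge k-n$.*

*Proof.* The marginal density $F_j$ is log-concave by Prékopa's theorem. Hence $F_j(0)F_j(t+u)\le F_j(t)F_j(u)$ for $t,u\ge0$. Integrating over $t$ and $u$ gives $s_jb_j\le1$.

Next, integrate the partial derivative $\partial_j[(\gamma_j-b_j)F]$ over the orthant. Only the face $\gamma_j=0$ contributes a boundary term, so
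$$
s_jb_j=1+\mathrm E\big[(\gamma_j-b_j)\,\partial_j\ln F\big].
$$
Since $\nabla\ln F=-\mathbf 1-A^\top(A\gamma+c)$, summing over $j$ yields
$$
\sum_js_jb_j=k-\operatorname{tr}\operatorname{Cov}(A\gamma).
$$
Let $Z(c)$ be the normalizing constant of $F$. It is log-concave in $c$, again by Prékopa's theorem. Differentiating under the integral gives $\nabla^2\ln Z(c)=\operatorname{Cov}(A\gamma)-I$. Thus $\operatorname{Cov}(A\gamma)\preceq I$, and its trace is at most $n$. ∎

Let $\ell_1,\dots,\ell_M$ be closed proper convex functions on $\mathbb R^n$, and let $R$ be a strongly convex regularizer. Assume that all of them are finite at some common point. For $\gamma\in[0,\infty)^M$, define
$$
\Phi_\gamma=\sum_j\gamma_j\ell_j+R,\qquad \lambda(\gamma)=\arg\min_\lambda\Phi_\gamma(\lambda),
$$
where terms of weight zero are omitted.

Let the weights be independent exponentials of mean one. We consider two modifications of the $i$-th weight:

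- $P_i^-$ is the law of $\lambda(\gamma)$ when $\gamma_i$ is set to zero.
- $P_i^+$ is the law of $\lambda(\gamma)$ when $\gamma_i$ has density $te^{-t}$ instead of $e^{-t}$.

The first law describes a fit that has not seen example $i$. The second describes the weighted training loss, because for every bounded measurable $u$,
$$
P_i^+[u]=\mathrm E\big[\gamma_i\,u(\lambda(\gamma))\big].\tag{1}
$$

**Theorem 3 (Stability).** *Under the assumptions above,*
$$
\sum_{i=1}^Mh^2(P_i^-,P_i^+)\le4n.
$$

*Proof.* We first assume that all the functions are finite and smooth. We also replace $\Phi_\gamma(\lambda)$ by $\Phi_\gamma(\lambda)-\tau G\cdot\lambda$, where $\tau>0$ and $G$ is an independent standard Gaussian vector. Appendix A removes both modifications by passing to a limit.

*Density of the minimizer.* For fixed $\gamma$, strong convexity makes $\nabla\Phi_\gamma$ a diffeomorphism of $\mathbb R^n$. The minimizer solves $\nabla\Phi_\gamma(\lambda)=\tau G$. Its density given $\gamma$ is therefore
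$$
\varphi_\tau\big(\nabla\Phi_\gamma(\lambda)\big)\,\det\Big(\nabla^2R(\lambda)+\sum_j\gamma_j\nabla^2\ell_j(\lambda)\Big),\tag{2}
$$
where $\varphi_\tau$ is the density of $\tau G$.

Each Hessian is a sum of positive semidefinite matrices of rank one. By the Cauchy–Binet formula, the determinant is a polynomial in $\gamma$ of degree at most $n$ with non-negative coefficients. Grouping its monomials by the set $T$ of variables that occur in them, we write it as
$$
\sum_{T\subseteq\{1,\dots,M\},\ |T|\le n}J_T(\lambda,\gamma_T).
$$
Here $J_T\ge0$, and $J_T$ vanishes if $\gamma_i=0$ for some $i\in T$.

*Enlarging the output.* Consider triples $\omega=(\lambda,T,\gamma_T)$, with counting measure in $T$ and Lebesgue measure in $\lambda$ and $\gamma_T\ge0$. For each triple, define a function of the remaining weights by
$$
F_\omega(\gamma_{T^c})=J_T(\lambda,\gamma_T)\,\varphi_\tau\big(\nabla\Phi_\gamma(\lambda)\big)\,e^{-\sum_{j=1}^M\gamma_j}.
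$$
With all integrals taken over non-negative weights, set
$$
\rho(\omega)=\int F_\omega\,d\gamma_{T^c},\qquad
\rho_i^+(\omega)=\int\gamma_iF_\omega\,d\gamma_{T^c},
$$
$$
\rho_i^-(\omega)=\begin{cases}\int F_\omega\big|_{\gamma_i=0}\,d\gamma_{T^c\setminus\{i\}}&\text{if }i\notin T,\\[2pt] 0&\text{if }i\in T.\end{cases}
$$
By Equation (2), all three are probability densities in $\omega$. The $\lambda$-marginal of $\rho_i^+$ is $P_i^+$. The $\lambda$-marginal of $\rho_i^-$ is $P_i^-$, because the terms $J_T$ with $i\in T$ vanish at $\gamma_i=0$.

*Applying Lemma 2.* Fix $\omega$ with $\rho(\omega)>0$. The factor $J_T$ does not depend on $\gamma_{T^c}$, and $\nabla\Phi_\gamma(\lambda)$ is affine in $\gamma_{T^c}$. Hence $F_\omega/\rho(\omega)$ has the form in Lemma 2, with $k=M-|T|$ and with the vectors $\nabla\ell_j(\lambda)/\tau$, $j\notin T$, as the columns of $A$.

For $i\notin T$, we have $\rho_i^-=s_i\rho$ and $\rho_i^+=b_i\rho$. Using both conclusions of the lemma,
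$$
\sum_{i=1}^M\sqrt{\rho_i^-\rho_i^+}
=\rho\sum_{i\notin T}\sqrt{s_ib_i}
\ge\rho\sum_{i\notin T}s_ib_i
\ge(M-|T|-n)\rho\ge(M-2n)\rho.
$$
The resulting inequality is trivial if $\rho(\omega)=0$ or $T^c$ is empty. Integrating over $\omega$ gives $\sum_ih^2(\rho_i^-,\rho_i^+)\le4n$, and the claim follows by (H1). ∎

The constant cannot be reduced below $2$. To see this, take $M=n$ and $R=\|\cdot\|_2^2$, and let $\ell_i$ be zero where $\lambda_i\ge1$ and infinite elsewhere. Then $P_i^-$ and $P_i^+$ are distinct point masses for every $i$.

## 5. Bounding the Expected Loss

Changing a distribution by $h$ in Hellinger distance can change an expected loss by order $h$, which would give only a slow rate. However, the first-order change is proportional to the standard deviation of the loss. Averaging two independent predictions gains an amount proportional to its variance. The next lemma shows that the net cost is of order $h^2$.

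**Lemma 4.** *Let $P,Q$ be probability measures, and let $u$ take values in an interval of length $B$. If $\lambda_1,\lambda_2$ are independent draws from $P$, then*
$$
\mathrm E\Big[-\ln\frac{e^{-u(\lambda_1)}+e^{-u(\lambda_2)}}2\Big]\le Q[u]+(2B+4)\,h^2(P,Q).
$$

*Proof.* We have $\ln\cosh y\ge y^2/(2+|y|)$. Indeed, both sides are even and vanish at zero. For $y\ge0$, the inequality between their derivatives is equivalent to $2(e^{2y}+1)\ge(2+y)^2$, which follows from the exponential series.

Write $u_k=u(\lambda_k)$, and let $v$ be the variance of $u$ under $P$. The left side of the lemma equals
$$
P[u]-\mathrm E\Big[\ln\cosh\frac{u_1-u_2}2\Big]
\le P[u]-\frac{\mathrm E[(u_1-u_2)^2]}{8+2B}
=P[u]-\frac v{B+4}.
$$
Let $p,q$ be densities of $P,Q$ with respect to a common measure, and let $h=h(P,Q)$. Since
$$
p-q=2\sqrt p\,(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2,
$$
the Cauchy–Schwarz inequality gives
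$$
P[u]-Q[u]=\int(u-P[u])(p-q)\le2h\sqrt v+Bh^2.
$$
Finally, $2h\sqrt v-v/(B+4)\le(B+4)h^2$. ∎

We now combine Lemma 4 with Theorem 3. Let $M=m+1$. Given examples $z_1,\dots,z_M$, put $\ell_i(\lambda)=-\ln q_\lambda(z_i)$, and let $\lambda(\gamma)$ minimize $\sum_{i=1}^M\gamma_i\ell_i+mR$. Let $r_{-i}$ be the smoothing estimate computed without $z_i$. We assume that $r$ and the likelihoods $q_\lambda$ with $R(\lambda)<\infty$ are bounded above by a constant, so that all the expectations below are defined.

**Lemma 5.** *Let $R$ be strongly convex. Suppose that for all $z_1,\dots,z_M$ there are measurable functions $u_1,\dots,u_M$ on $\operatorname{dom}R$ such that*

*(a) each $u_i$ takes values in an interval of length $B$;*

*(b) $(1-\eta)q_\lambda(z_i)+\eta r_{-i}(z_i)\ge e^{-u_i(\lambda)}$;*

*(c) $\mathrm E_\gamma\big[\sum_i\gamma_i\,(u_i-\ell_i)(\lambda(\gamma))\big]\le\Delta$.*

*Then for every $\pi$, every $\lambda^\star$ and every $K\ge2$, the output of Figure 1 satisfies*
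$$
\mathrm E[\mathrm L_\pi(\hat q)]\le\mathrm L_\pi(q_{\lambda^\star})+R(\lambda^\star)+\frac{\Delta+8n(B+2)}{m+1}.
$$

*Proof.* The output for $K$ fits is the average of the outputs for all pairs of fits. By convexity of the log loss, it suffices to treat $K=2$.

Draw $z_1,\dots,z_M$ independently from $\pi$, and let $\hat q_{-i}$ be the output computed without $z_i$. Then
$$
M\,\mathrm E[\mathrm L_\pi(\hat q)]=\sum_i\mathrm E[-\ln\hat q_{-i}(z_i)].\tag{3}
$$
Condition on the examples. The two weight vectors fitted for $\hat q_{-i}$ are independent draws from $P_i^-$, with $mR$ as the regularizer. By (a), (b) and Lemma 4, followed by Equation (1) and Theorem 3,
$$
\begin{aligned}
\sum_i\mathrm E_\gamma[-\ln\hat q_{-i}(z_i)]
&\le\sum_iP_i^+[u_i]+(2B+4)\sum_ih^2(P_i^-,P_i^+)\\
&\le\mathrm E_\gamma\Big[\sum_i\gamma_iu_i(\lambda(\gamma))\Big]+8n(B+2).
\end{aligned}
$$
By (c), we may replace $u_i$ by $\ell_i$ at an additional cost of $\Delta$. Optimality of $\lambda(\gamma)$ and non-negativity of $R$ give
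$$
\sum_i\gamma_i\ell_i(\lambda(\gamma))\le\sum_i\gamma_i\ell_i(\lambda^\star)+mR(\lambda^\star).
$$
Over the weights and examples, the right side has expectation $M\,\mathrm L_\pi(q_{\lambda^\star})+mR(\lambda^\star)$. Substituting into Equation (3) completes the proof. ∎

The strong convexity constant does not appear in the bound, so it can be taken to zero.

### 5.1 Maxent on a Finite Space

For maxent, we smooth with the add-one estimate $r(x)=(m\tilde\pi(x)+1)/(m+N)$. This choice, together with a truncation used only in the proof, avoids a factor of $\ln m$.

**Theorem 6.** *Let $1\le n\le\min\{m,N\}$, and let $R$ be any regularizer. Run bagged maxent with $K\ge2$, the add-one estimate, and $\eta=n/(2N)$. Then for all features, default distributions and targets $\pi$,*
$$
\mathrm E[\mathrm L_\pi(\hat q)]\le\inf_{\lambda^\star}\big[\mathrm L_\pi(q_{\lambda^\star})+R(\lambda^\star)\big]+\frac{62\,n}m\ln\frac{2N}n.
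$$

*Proof.* First let $R$ be strongly convex. Fix $x_1,\dots,x_M$. For each point $x$ among them, let $c_x\ge1$ be its count, and let $w_x=\sum_{i:x_i=x}\gamma_i$. If $x_i=x$, then $r_{-i}(x_i)=c_x/(m+N)$, and we define
$$
u_i(\lambda)=-\ln\Big[\frac{\eta c_x}{m+N}+(1-\eta)\min\Big\{q_\lambda(x),\frac{c_x}{\eta^2M}\Big\}\Big].
$$
Condition (b) of Lemma 5 is immediate. The bracket lies between $\eta c_x/(m+N)$ and $c_x/(\eta^2M)$. Since $(m+N)/M\le1+N/n\le1/\eta$, condition (a) holds with $B=4\ln(1/\eta)$.

To verify (c), put $t_x=Mq_\lambda(x)/c_x$ and $y_x=\sqrt{t_x}-1$. Concavity of the logarithm gives
$$
\begin{aligned}
u_i-\ell_i&\le\eta\ln\frac{m+N}M+\eta\ln t_x+\big(\ln(\eta^2t_x)\big)_+\\
&\le\eta\Big[\frac NM+2y_x+2(y_x-1)_+\Big].
\end{aligned}\tag{4}
$$
The second line uses $\ln t\le2(\sqrt t-1)$ and $\eta\le1/2$.

We drop the subscript $x$ for a moment. We have $(y-1)_+\le\min\{|y|,y^2/4\}$ and $t-1=2y+y^2$. Therefore
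$$
\begin{aligned}
w\big[2y+2(y-1)_+\big]
&\le c\,(2y+y^2/2)+4|w-c|\,|y|\\
&=c(t-1)-cy^2/2+4|w-c|\,|y|\\
&\le c(t-1)+8(w-c)^2/c.
\end{aligned}\tag{5}
$$
Because $q_\lambda$ sums to one, $\sum_xc_x(t_x-1)\le0$. Equations (4) and (5) thus show that, simultaneously for all $\lambda$,
$$
\sum_i\gamma_i(u_i-\ell_i)(\lambda)\le\frac{\eta N}M\sum_i\gamma_i+8\eta\sum_x\frac{(w_x-c_x)^2}{c_x}.
$$
Each $w_x$ has mean and variance $c_x$. Hence (c) holds with $\Delta=9\eta N=4.5n$.

The remainder in Lemma 5 is now at most $(n/m)[32\ln(2N/n)+20.5]$. Since $20.5\le30\ln2$, this proves the claim for strongly convex $R$.

For a general $R$, apply the result to $R+\varepsilon\|\cdot\|_2^2$ with $\lambda^\star$ fixed, and let $\varepsilon\to0$. For fixed samples and weights, the minimizers form a minimizing sequence of the original objective. The fits therefore converge by Theorem 1. All outputs are bounded below by $\eta/(m+N)$, so their expected losses converge by dominated convergence. ∎

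*Remark (accuracy of the fits).* Suppose each objective $\mathrm L_\sigma+R/W$ is minimized only to within $\varepsilon$. By Theorem 1 and Pinsker's inequality, each fitted probability changes by at most $\sqrt\varepsilon$. The loss then changes by at most $(m+N)\sqrt\varepsilon/\eta$. Thus accuracy $\varepsilon=(2Nm(m+N))^{-2}$ costs at most $1/m$, regardless of the features.

### 5.2 Conditional Maxent and Other Log-Concave Models

Now let an example be a pair $z=(v,y)$ of an input and a label. Let $q_\lambda(y\mid v)$ be measurable conditional densities with respect to a probability measure on the labels. The loss is $\mathrm L_\pi(q)=-\pi[\ln q(y\mid v)]$.

**Theorem 7.** *Suppose that $-\ln q_\lambda(y\mid v)$ is finite and convex in $\lambda\in\mathbb R^n$. Let $R$ be a strongly convex regularizer, and suppose that $q_\lambda\le S$ whenever $R(\lambda)<\infty$. Run Figure 1 with $K\ge2$, $r\equiv1$ and $\eta=n/(m+n)$. Then for every $\pi$ and $\lambda^\star$,*
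$$
\mathrm E[\mathrm L_\pi(\hat q)]\le\mathrm L_\pi(q_{\lambda^\star})+R(\lambda^\star)+\frac nm\Big[8\ln\Big(S\Big(1+\frac mn\Big)\Big)+17\Big].
$$

*Proof.* Take $u_i=-\ln[(1-\eta)q_\lambda(y_i\mid v_i)+\eta]$. Its values lie in an interval of length $B=\ln(S/\eta)$. Moreover, $u_i-\ell_i\le-\ln(1-\eta)\le n/m$. Apply Lemma 5 with $\Delta=Mn/m$. ∎

In conditional maxent, there are $Y$ labels and
$$
q_\lambda(y\mid v)\propto q_0(y\mid v)\,e^{\lambda\cdot\mathbf f(v,y)},
$$
with $q_0$ positive. This includes binary and multiclass logistic regression, with $n$ the total number of weights.

Unregularized minimizers may fail to exist, or may disagree on new inputs. We therefore define the *unregularized fit* as the pointwise limit of the fits with $R=\varepsilon\|\cdot\|_2^2$ as $\varepsilon\to0$. This limit exists. For fixed data, weights and $(v,y)$, the fitted probability is a bounded function of $\varepsilon$ that is definable in the real exponential field. That structure is o-minimal (Wilkie, 1996), so the function is monotone near zero.

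**Corollary 8.** *For conditional maxent with $Y$ labels and arbitrary features, average $K\ge2$ unregularized reweighted fits, and mix in the uniform distribution with weight $n/(m+n)$. Then for every $\pi$,*
$$
\mathrm E[\mathrm L_\pi(\hat q)]\le\inf_\lambda\mathrm L_\pi(q_\lambda)+\frac nm\Big[8\ln\Big(Y\Big(1+\frac mn\Big)\Big)+17\Big].
$$

*Proof.* Densities with respect to the uniform distribution are at most $Y$, and the choice of reference measure does not affect differences of losses. Apply Theorem 7 with $S=Y$ and $R=\varepsilon\|\cdot\|_2^2$. For each fixed $\lambda^\star$, let $\varepsilon\to0$ and use dominated convergence. ∎

## 6. Lower Bounds

We first show that Theorem 6 has the optimal order in all three parameters, even if the target is a limit of Gibbs distributions.

**Theorem 9.** *Let $4\le n\le\min\{m,N\}$. On $\mathcal X=\{0,\dots,N-1\}$, take $q_0$ uniform and $f_j(x)=(x/N)^j$ for $j=1,\dots,n$. For every estimator $\hat p$, there is a target $\pi$ in the closure of the Gibbs family such that*
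$$
\mathrm E[\mathrm L_\pi(\hat p)]-\inf_\lambda\mathrm L_\pi(q_\lambda)\ge\frac n{40\,m}\ln\frac{2N}n.
$$

*Proof.* Every distribution $\pi$ whose support $A$ has at most $n/2$ points lies in the closure. Indeed, let $g$ be a polynomial of degree less than $|A|$ that interpolates $\ln\pi$ on $A$. The Gibbs distributions with exponents $g(x)-t\prod_{a\in A}(x-a)^2$ converge to $\pi$ as $t\to\infty$. For such a target, the excess loss equals $\mathrm D(\pi\,\|\,\hat p)$.

Let $k=\lfloor n/2\rfloor-1\ge n/5$. Choose $k$ disjoint blocks of nonzero points, each of size $b=\lfloor(N-1)/k\rfloor$. Then $b\ge\lfloor2N/n\rfloor\ge\sqrt{2N/n}$. Draw a random target by selecting one point uniformly and independently in each block. Give each selected point mass $\mu=1/(2m)$, and put the remaining mass at zero.

Write relative entropy as the sum of the non-negative terms $\pi(x)\ln(\pi(x)/\hat p(x))-\pi(x)+\hat p(x)$. A given block receives no sample with probability at least $1/2$. In that case, its selected point is still uniform given the data. If $\hat p$ gives the block mass $t$, Jensen's inequality bounds the conditional expected contribution of the block from below by
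$$
\mu\ln(\mu b/t)-\mu+t\ge\mu\ln b.
$$
The average risk is therefore at least $(k/(4m))\ln b$, which implies the claim. ∎

The rate in Corollary 8 is also optimal, including its dependence on $\ln m$. The proof is in Appendix B.

**Theorem 10.** *Let $3\le n\le m$ and $Y\ge2$. There is a conditional maxent model with $n$ features and $Y$ labels in which every estimator has, for some target, expected excess loss at least*
$$
\frac n{40\,m}\ln\frac{4Ym}n.
$$

Finally, we show that smoothing alone does not produce the fast rate, however the single Gibbs distribution is chosen.

**Theorem 11.** *For every $m$, there is a maxent problem with one feature and $N=\lceil2(12\sqrt m)^5\rceil$ points that has the following property. Suppose an estimator outputs $(1-\eta)p+\eta r$, where $\eta\le1/(2N)$, $p$ is in the closure of the Gibbs family, and $r$ is any distribution. Both $p$ and $r$ may depend on the data. Then for some target, the expected excess loss is at least $1/(30\sqrt m)$.*

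On the same problem, two fits have expected excess loss $O(\ln(2m)/m)$ by Theorem 6.

*Proof.* Let $\delta=1/(3\sqrt m)$ and $a=\delta/4$, so that $\eta\le a^5/4$. Choose two points $x_\pm$ with $f(x_\pm)=\pm1$ and $q_0(x_\pm)=a$, and let $f=0$ elsewhere. The targets $\pi_\pm$ put mass $(1\pm\delta)/2$ on $x_+$ and the rest on $x_-$. Then
$$
\mathrm L_{\pi_\pm}(q_\lambda)=\ln(1/a)\mp\delta\lambda+\ln\big(1+2a(\cosh\lambda-1)\big).
$$
Taking $\lambda=\pm1$ shows that the infimum is at most $\ln(1/a)-0.7\delta$. If $\lambda$ is zero or has the wrong sign, the loss is at least $\ln(1/a)$.

Use the estimator as a test, guessing $\pi_+$ when $p(x_+)>p(x_-)$ and $\pi_-$ otherwise. There are two cases.

- If $p(x_+)<a^4$ or $p(x_-)<a^4$, the loss of the output is at least $\frac13\ln(1/(2a^4))\ge\ln(1/a)$.
- Otherwise, $p=q_\lambda$ for a finite $\lambda$, and smoothing lowers the loss by at most $\eta/a^4\le\delta/16$.

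In both cases, the excess loss is at least $0.7\delta\cdot\mathbf 1[\text{the test errs}]-\delta/16$.

The relative entropy between the two laws of the sample is $m\delta\ln\frac{1+\delta}{1-\delta}\le3m\delta^2=1/3$. By Pinsker's inequality, the test errs with probability at least $1/4$ under one of the targets. Its expected excess loss is at least $0.7\delta/4-\delta/16\ge\delta/10$. ∎

## 7. Conclusion and Future Research Directions

We have determined, up to a constant factor and for $4\le n\le\min\{m,N\}$, the worst-case expected cost of competing with all Gibbs distributions over $n$ features. The optimal rate is attained by two calls to an ordinary maxent solver followed by smoothing. The same procedure is optimal for conditional maxent when $3\le n\le m$. In both cases, the reason is that the law of a randomly reweighted convex minimizer has total sensitivity proportional to its dimension.

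Three questions remain open. The first is whether a similarly simple procedure attains these rates with high probability. The second is whether $n$ can be replaced by an effective dimension that reflects the regularizer, such as the number of active features under $\ell_1$ regularization. The third is whether exponential weights can be replaced by the integer weights of the ordinary bootstrap. Our proof uses the exponential density in Lemma 2 and does not cover that case.

## Appendix A. Completion of the Proof of Theorem 3

We use two successive approximations. In each, the minimizers converge for every fixed $\gamma\ge0$. The laws $P_i^\pm$ then converge weakly, and the bound passes to the limit by (H2).

*Finite convex functions.* Convolve each $\ell_j$ and $R$ with a smooth probability density supported in the ball of radius $\tau$. This preserves convexity and strong convexity. Subtract $\tau G\cdot\lambda$ from the objective, so that the argument of Section 4 applies.

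For fixed $\gamma$ and $G$, these objectives converge to $\Phi_\gamma$ uniformly on compact sets as $\tau\to0$. On any sphere centered at $\lambda(\gamma)$, the minimum of $\Phi_\gamma$ exceeds its value at the center. The same holds for the approximating objectives once $\tau$ is small. By convexity, their minimizers lie inside the sphere, so they converge to $\lambda(\gamma)$.

*Extended-valued functions.* Write $R=R_0+\alpha\|\cdot\|_2^2/2$ with $R_0$ closed, proper and convex. Replace each $\psi\in\{\ell_1,\dots,\ell_M,R_0\}$ by its Moreau envelope
$$
\psi^t(\lambda)=\inf_{\lambda'}\big[\psi(\lambda')+t\|\lambda-\lambda'\|_2^2\big].
$$
These functions are finite and convex, and they increase to $\psi$ as $t\to\infty$. The previous case applies to the resulting objectives $\Phi_\gamma^t$, since adding a constant to the regularizer does not affect minimizers.

Their minimizers $\lambda^t$ satisfy
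$$
\Phi_\gamma^s(\lambda^t)\le\Phi_\gamma^t(\lambda^t)\le\min\Phi_\gamma\qquad\text{for }s\le t.
$$
Taking $s=1$ shows that the $\lambda^t$ are bounded for $t\ge1$. Every cluster point $\bar\lambda$ satisfies $\Phi_\gamma^s(\bar\lambda)\le\min\Phi_\gamma$ for all $s$. Letting $s\to\infty$ gives $\bar\lambda=\lambda(\gamma)$. ∎

## Appendix B. Proof of Theorem 10

Let $k=\lfloor(n-1)/2\rfloor\ge n/4$ and $b=\lceil4m/k\rceil$. Inputs are uniform on $k$ blocks of size $b$, so their number $V=kb$ lies in $[4m,5m]$. The labels are $0,\dots,Y-1$, and $q_0$ is uniform.

Assign distinct integers $\iota(v,y)$ to the pairs with $y\ne0$. For $j=0,\dots,2k$, include the feature that equals $\iota(v,y)^j$ when $y\ne0$ and zero when $y=0$. Add a zero feature if needed to reach $n$.

Independently in each block, select a uniformly random input and give it a uniformly random nonzero label. All other inputs have label zero. Let $\iota_1,\dots,\iota_k$ be the integers of the selected pairs. The model can assign score zero to label zero and score
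$$
t\Big(\tfrac12-\prod_{l=1}^k(\iota(v,y)-\iota_l)^2\Big)
$$
to the other labels. As $t\to\infty$, its loss tends to zero. The excess loss of an estimator is thus its loss.

Fix a block whose selected input has not been sampled, and let $U$ be the number of its unsampled inputs. Given the data, the selected pair is uniform among $U(Y-1)$ possibilities. The label of each unsampled input therefore has conditional entropy at least $U^{-1}\ln(U(Y-1))$. Expected log loss is at least entropy, so the block contributes at least
$$
\frac1V\ln\big(U(Y-1)\big)\ge\frac1V\cdot\frac{U-1}{b-1}\ln\big(b(Y-1)\big),
$$
where we used concavity of the logarithm on $[1,b]$.

Any two given inputs are both unsampled with probability $(1-2/V)^m\ge1/2$. Hence
$$
\mathrm E\big[(U-1)\,\mathbf 1[\text{the selected input is unsampled}]\big]\ge(b-1)/2.
$$
Summing over the blocks, the average risk is at least $(k/(2V))\ln(b(Y-1))$. The claim follows from $k/(2V)\ge n/(40m)$ and $b(Y-1)\ge4Ym/n$. ∎
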